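# Optimal Sequential Data Augmentation in a Latent-Interest Model of Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Next-item recommenders are trained on input–target pairs cut from user histories. The way these pairs are sampled can change performance severalfold, and it is currently chosen by tuning. We determine the optimal choice in a latent-interest model. In this model, embeddings have fixed dimension, drifting interests tilt known item popularities weakly and linearly, histories are long, and the number of users is proportional to the number of items.

For a sum-pooling recommender trained with a quadratic loss, we compute the limiting embedding accuracy of every nondegenerate window-sampling strategy with bounded, convergent weights. When interests have a Markov covariance that does not increase with the lag, the best strategy is an explicit random cropping rule, **Wiener-Crop**. It is also minimax optimal among all learning algorithms. For Gaussian interests and uniformly random embeddings, no algorithm recovers the embeddings better in the limit. Nor does any algorithm predict the next item better than these embeddings do with a suitable linear readout. If interests decorrelate exponentially at rate $\mu$, Wiener-Crop needs $O(\mu)$ users per item, whereas Multi-Target and Slide-Window need $\Omega(\mu^2)$.

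## 1 Introduction

A generative recommender learns to predict a user's next item from earlier ones. Before training, one must decide which items serve as targets and how much history accompanies each. Lee et al. [1] showed that this decision can matter more than the architecture. They placed the Last-Target (LT), Multi-Target (MT) and Slide-Window (SW) strategies in a three-parameter family, GenPAS, and obtained large gains by tuning it.

They also asked whether the common strategies produce an optimal training distribution. Their theorem bounds the error of the target marginal and assumes that the items in a history are independent. In that setting inputs carry no information about targets, so the theorem cannot explain why cropping the input helps. Yet cropping is the only difference between MT and most of their selected configurations.

Tuning within a family leaves a further question open: *what is the best training distribution, and how much of the information in the histories does it still waste?*

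We answer this question in a model where each user has a drifting latent interest and the item embeddings must be learned. The best distribution has a closed form. For a broad class of dynamics it consists of contiguous windows, and in the minimax sense it wastes nothing. Our contributions, all under the assumptions of Section 2, are the following.

- **Exact Learning Curves.** One formula gives the limiting accuracy of every regular window-sampling strategy, including the point below which it learns nothing (Theorem 1).
- **A Limit for All Algorithms.** We find the minimax embedding accuracy and next-item gain over all augmentations, architectures and training objectives (Theorem 2).
- **Optimal Augmentation.** We characterize when random cropping reaches this limit and give the unique limiting weights that do so (Theorem 3). Every fixed regular GenPAS configuration can have accuracy zero on data for which Wiener-Crop has accuracy close to one (Corollary 4).

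Proofs are in the appendices. We report no experiments.

## 2 Preliminaries

In this section, we define the data model, the learner and the strategies to be compared.

### 2.1 Problem Setup

There are $q\to\infty$ items and finitely many groups of users. Group $b$ has $m_b$ users, with $m_b/q\to c_b\in(0,\infty)$. Each of them has $L_bn$ interactions, where $L_b$ is a fixed positive integer. We assume that $n\le q$ and that $n$ grows faster than every power of $\log q$. Position $j$ is assigned the time $t_j=(j-1)/n$.

Item $i$ has a known popularity $p_i\ge 1/(q\log^2q)$, with $\sum_ip_i=1$. This allows Zipf's law. Fix a dimension $r$. Embeddings $\theta_1,\dots,\theta_q\in\mathbb R^r$ are *normalized* if $\sum_ip_i\theta_i=0$ and $\sum_ip_i\theta_i\theta_i^\top=I_r$.

**Assumption 1 (Drifting Interests).** Each user $u$ in group $b$ has an independent copy $z_u$ of a fixed centered $\mathbb R^r$-valued process on $[0,L_b]$. Its marginals are uniformly sub-Gaussian, and
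$$\mathbb E\,z_u(s)z_u(t)^\top=\rho_b(s,t)I_r ,$$
where the $\rho_b$ are continuous and not all zero.

**Assumption 2 (Weak Linear Preferences).** There are unknown normalized embeddings with $\max_i\|\theta_i\|\le\log^2q$. Given the interests, items are drawn independently with
$$\Pr\big(i^{(u)}_j=i\big)=p_i\Big(1+\frac{\langle\theta_i,z_u(t_j)\rangle}{\sqrt n}\Big).$$

To make this a probability, $z_u(t_j)$ is replaced by zero if its norm exceeds $\log q$. The chance that this ever happens is $q^{-\omega(1)}$. Under this scaling, a full history reveals a user's interest partially but not completely.

We use two performance measures. The *accuracy* of normalized embeddings $\hat\theta$ is
$$\operatorname{acc}(\hat\theta)=\frac1r\Big\|\sum_ip_i\hat\theta_i\theta_i^\top\Big\|_F^2\in[0,1].$$
A prediction is a score vector $f$ with $\sum_ip_if_i=0$. Its loss on a target $i$ is
$$\ell(f,i)=\sum_{i'}p_{i'}f_{i'}^2-2f_i .$$
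Up to an affine change, this is the second-order expansion of the cross-entropy with logits $\log p_i+f_i$. The *gain* of a predictor is $-(n/r)\,\mathbb E\ell$, evaluated on item $L_bn+1$ of a new user in group $b$ whose first $L_bn$ items are given. Recommending by popularity has gain zero.

Let $R_b$ be the integral operator with kernel $\rho_b$ on $L^2[0,L_b]$, and let $R=(R_b)$. Operations on such tuples act group by group. We write $\tau(A)=\sum_bc_b\operatorname{tr}A_b$, and $\lambda_1(A)$ for the largest eigenvalue over all groups.

### 2.2 Training Data Construction

**Window sampling.** A strategy gives a deterministic weight $\omega_b(j,k)\ge0$ to the pair with input positions $j,\dots,k-1$ and target position $k$.

**Learner.** The recommender pools the input into $h^{(u)}_{j,k}=n^{-1}\sum_{l=j}^{k-1}\hat\theta_{i_l^{(u)}}$. It scores item $i$ by $\eta\langle\hat\theta_i,h^{(u)}_{j,k}\rangle$ for a fixed scale $\eta$. Training minimizes the weighted loss, divided by $\eta$, over normalized embeddings:
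$$\mathcal L(\hat\theta)=\sum_u\sum_{j<k}\omega_{b(u)}(j,k)\Big(\eta\|h^{(u)}_{j,k}\|^2-2\big\langle\hat\theta_{i_k^{(u)}},h^{(u)}_{j,k}\big\rangle\Big).\tag{1}$$
We allow any $\eta\ge0$. For fixed data, the case $\eta=0$ is also the rescaled limit of softmax cross-entropy training as the logit scale vanishes.

**Pair weights.** The total weight with which position $j$ appears in an input for target $k$ is $w_b^{(n)}(j,k)=\sum_{j'\le j}\omega_b(j',k)$. View these arrays as step functions of $(t_j,t_k)$, and suppose that they are uniformly bounded and converge in $L^2$ to $w_b(s,t)$ on $s<t$. The *training kernel* is the symmetric kernel
$$T_b(s,t)=w_b(s,t)-\eta\int_t^{L_b}w_b(s,x)\,dx,\qquad s<t.\tag{2}$$
We call such a strategy *regular* if also $\lambda_1(T)>0$.

GenPAS samples users, targets and input starts from power laws with exponents $(\alpha,\beta,\gamma)$. For $0\le\beta<\infty$ and $\gamma<\infty$, its rescaled pair weights converge to
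$$w_b(s,t)=L_b^{\alpha-\beta-1}\,t^\beta(s/t)^\kappa,\qquad \kappa=\max(\gamma+1,0).\tag{3}$$
These strategies are regular, because $T_b$ is continuous and positive near $(L_b,L_b)$. MT has $w=1$ and SW has $w=s$. LT is not regular, so Theorem 1 does not cover it, although the bound in Theorem 2(b) does.

## 3 Analysis of Window-Sampling Strategies

We first determine what each strategy learns. For $0<g<1/\lambda_1(T)$, put $U_g=gT(I-gT)^{-1}$. Take the smallest $g$ at which $\max\{\tau(U_g^2),\tau(RU_g)\}=1$, and define
$$a(T)=\frac{1-\tau(U_g^2)}{1+\tau(RU_g^2)}.\tag{4}$$
With $\varrho_b=\rho_b(\cdot,L_b)$, also define the nondecreasing function
$$G_b(a)=a^2\big\langle\varrho_b,(I+aR_b)^{-1}\varrho_b\big\rangle .$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the strategy is regular. Let $\hat\theta$ minimize (1) up to an additive error $o(q)$. Then $\operatorname{acc}(\hat\theta)\to a=a(T)$ in probability. Moreover, the predictor*
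$$f_i=\Big\langle\hat\theta_i,\ \frac1n\sum_j\pi(t_j)\hat\theta_{i_j}\Big\rangle,\qquad \pi=a(I+aR_b)^{-1}\varrho_b,\tag{5}$$
*has gain converging to $G_b(a)$.*

The quantity $\tau(RU_g)$ measures the signal that the strategy collects, and $\tau(U_g^2)$ measures the noise. If the noise reaches one first, the accuracy is zero. Adding training pairs can increase the noise faster than the signal, so a larger training set need not be a better one. The interests enter only through their covariance.

## 4 Analysis of the Information in User Histories

We now ask what any method can learn. Set $a^\star=0$ if $\tau(R^2)\le1$. Otherwise let $a^\star\in(0,1)$ be the unique solution of
$$(1-a^\star)\,\tau\big(R^2(I+a^\star R)^{-1}\big)=1.\tag{6}$$
Define the *Wiener kernel* $K=R(I+R)^{-1}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every symmetric Hilbert–Schmidt $T$ with $\lambda_1(T)>0$ satisfies $a(T)\le a(K)=a^\star$. If $a^\star>0$, equality holds exactly when $T$ is a positive multiple of $K$.*

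*(b) Let the interests be Gaussian, and let $\theta$ be uniformly distributed over the embeddings allowed by Assumption 2. Then every algorithm, even one that knows $p$, $r$ and $\rho$, satisfies*
$$\limsup\mathbb E\operatorname{acc}\le a^\star,\qquad \limsup\operatorname{gain}_b\le G_b(a^\star).$$

Part (b) places no restriction on how the histories are used. It covers transformers, item insertion and reordering, content-dependent sampling, and unlimited computation.

The proof of Theorem 1 applies to any bounded kernel with a positive eigenvalue, including $K$. It holds for every allowed $\theta$ and every interest law with covariance $\rho$. Hence $a^\star$ and $G_b(a^\star)$ are the asymptotic minimax values, and nontrivial learning can be guaranteed exactly when $\tau(R^2)>1$.

## 5 Wiener-Crop: An Optimal Strategy for Data Augmentation

It remains to produce the kernel $K$ by sampling windows. Two features of training stand in the way. Window weights must be nonnegative, and the loss couples input items to each other as well as to the target.

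### 5.1 Optimal Sampling Formulation

The kernel of $K$ is continuous. Define
$$w_b^\star(s,t)=K_b(s,t)+\eta\int_t^{L_b}e^{\eta(x-t)}K_b(s,x)\,dx,\qquad s\le t.\tag{7}$$
Wiener-Crop draws a training pair in three steps.

1. **Sequence Sampling.** Draw a user with probability proportional to $\sum_kw^\star_b(t_{k-1},t_k)$, where $b$ is the user's group.
2. **Target Sampling.** Draw a position $k\ge2$ with probability proportional to $w_b^\star(t_{k-1},t_k)$.
3. **Input Sampling.** Start the input at or before position $j$ with probability $w_b^\star(t_j,t_k)/w_b^\star(t_{k-1},t_k)$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $a^\star>0$.*

*(a) A regular strategy attains accuracy $a^\star$ if and only if its limiting pair weights are a positive multiple of $w^\star$. Such a strategy exists if and only if every $w_b^\star(\cdot,t)$ is nonnegative and nondecreasing on $[0,t]$. In that case Wiener-Crop is one, and with the readout (5) it also attains $G_b(a^\star)$.*

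*(b) This condition holds for every $\eta\ge0$ if each covariance has the Markov form*
$$\rho_b(s,t)=\varphi_b(s)\psi_b(t),\qquad s\le t,$$
*with $\varphi_b,\psi_b$ continuous and nonnegative, $\varphi_b$ nondecreasing and $\psi_b$ nonincreasing. Then $w_b^\star(s,t)$ is a function of $s$ times a function of $t$.*

Part (b) includes static interests, Brownian drift, Ornstein–Uhlenbeck drift, and interests redrawn at Poisson times. For these dynamics the factorized three-step design of GenPAS loses nothing, provided its power laws are replaced by the right functions. The weights $w^\star$ do not involve the $c_b$, so one strategy is optimal at every data size.

### 5.2 Revisiting Existing Strategies

The following cases are computed in Appendix C.

- **Static interests** ($\rho=\sigma^2$). Here $w^\star\propto e^{\eta(L_b-t)}/(1+\sigma^2L_b)$, so inputs should never be cropped. At $\eta=0$ this is MT with a user sampled in proportion to $L_b/(1+\sigma^2L_b)$. It moves from $\alpha=1$ for short histories to $\alpha=0$ for long ones.
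- **Brownian interests** ($\rho=\sigma^2\min(s,t)$). At $\eta=0$, we have $w^\star/\sigma^2\to s$ as $\sigma\to0$. This limit is SW.
- **Stationary drift** ($\rho=\sigma^2e^{-\mu|s-t|}$). For a target at time $t$, the input should start by time $s$ with probability $\Phi(s)/\Phi(t)$, where
$$\Phi(s)=\cosh\bar\mu s+\frac{\mu}{\bar\mu}\sinh\bar\mu s,\qquad\bar\mu=\sqrt{\mu^2+2\mu\sigma^2}.$$
Away from the beginning of the history, the crop length is nearly exponential. Both faster drift and stronger preferences call for shorter inputs.

The last law is not of the form (3), and the cost of a fixed strategy is unbounded.

**Corollary 4.** *Under Assumptions 1 and 2, take one group with $L=1$, $c$ users per item, and $\rho(s,t)=e^{-\mu|s-t|}$ with $\mu\ge1$. Wiener-Crop has limiting accuracy at least $1-6\mu/c$. For each $\eta$ and each fixed configuration (3), including MT and SW, there is $\epsilon_0>0$ independent of $\mu$ such that the limiting accuracy is zero whenever $c\le\epsilon_0\mu^2$.*

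At $\eta=0$, formula (4) gives the threshold $c=(\iint\rho)^{-2}$ for MT. The threshold for Wiener-Crop is $c=(\iint\rho^2)^{-1}$. Table 1 evaluates both.

**Table 1: Users per item needed for nonzero accuracy in the setting of Corollary 4, with $\eta=0$.**

| Strategy | $\mu=1$ | $\mu=5$ | $\mu=20$ | $\mu=100$ |
|---|---|---|---|---|
| Multi-Target | 1.85 | 9.73 | 110.8 | 2551 |
| Wiener-Crop | **1.76** | **5.56** | **20.5** | **100.5** |

Up to the negligible truncation, every position has the same marginal $p$ in our model. The gap therefore cannot be attributed to a shift in the target distribution.

### 5.3 Selecting a Strategy from Data

When $\rho$ is unknown, candidates can be compared on a few users. Hold out $\lceil\sqrt q\rceil$ users from a group with $\rho_b\ne0$. Define the *held-out alignment* of $\hat\theta$ as the average over these users of
$$\frac1n\sum_{j\ne k}\min(t_j,t_k)\langle\hat\theta_{i_j},\hat\theta_{i_k}\rangle .$$

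**Proposition 5.** *Under Assumptions 1 and 2, train at most $\log q$ normalized candidates on the remaining users. The candidate with the largest held-out alignment has accuracy within $o_P(1)$ of the best.*

The function $a(T)$ is continuous in $L^2$. Using the first $\lfloor\log q\rfloor$ members of a dense sequence of regular strategies therefore attains $a^\star$ without knowing $\rho$, whenever the condition of Theorem 3(a) holds.

## 6 Related Work

**Augmentation for recommendation.** The three-step sampler and the optimality question come from Lee et al. [1]. Dang et al. [2] give further evidence that sequence splitting strongly affects reported performance. For word embeddings, it is well known that random window sizes weight pairs by distance [3]. Our data model is a weak-signal, linear relative of the random-walk model of Arora et al. [4], and our loss is a form of the spectral contrastive loss [5]. Ahmadi Azar et al. [6] analyze embedding estimation from independent pair counts. We know of no earlier result showing that a window-sampling rule attains an exact information-theoretic limit.

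**Weighted principal components.** The Gaussian counterpart of our problem is well studied, and the kernel $K$ is not new there. Gu and Shen [7] derive it by maximum likelihood for correlated factors. Hong et al. [8] find optimal sample weights under heteroscedastic noise. Zhang and Mondelli [9] prove Bayes optimality of a rank-one spectral method under one-sided correlated Gaussian noise, with a fixed-point equation of the type (6). Thresholds like the one in (4) go back to [10], and indefinite weightings of Gaussian data appear in [11, 12].

Those works observe dense real vectors. Here each observation is one item, and a history may contain a vanishing fraction of the catalog. The new parts are the learning curve for such data under arbitrary bounded kernels, the matching converse for accuracy and prediction, and the realization of the optimum by cropping.

**Proof techniques.** We use the universality theorem of Brailovskaya and van Handel [13], and read eigenvector overlaps from perturbed eigenvalues as in [14]. Our converse is a "less noisy" channel comparison. The $\chi^2$ description of that order is due to Makur and Polyanskiy [15], and Polyanskiy and Wu [16] used the order for reconstruction problems. Gaussian equivalence for the mutual information of weak channels appears in [17].

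## 7 Conclusions and Future Directions

In the latent-interest model, a sampling strategy acts through one kernel, and the optimal kernel is unique up to scale. For the Markov dynamics of Theorem 3, contiguous cropping produces it and makes a sum-pooling learner minimax optimal.

The analysis needs weak linear preferences, long histories, known popularities and a common covariance for all interest coordinates. It does not cover short histories with strong item-to-item effects, or cross-entropy training at a fixed positive scale. For non-Gaussian interests, nonlinear learners may exceed $a^\star$. Quantifying that excess would show when a richer architecture adds something that augmentation cannot.

## Appendix A: Proof of Theorem 1

Limits of random quantities are in probability, and $C$ denotes a constant independent of $q$. We use the standard decoupling, Chevet and matrix Bernstein inequalities [18], together with two further results.

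**Fact 1** ([13], Section 2.2.1). Let $X=Z_0+\sum_lZ_l$ be a symmetric $d\times d$ matrix, with $Z_0$ deterministic and the $Z_l$ independent, centered, symmetric and of norm at most $\zeta$. Let $X'$ be Gaussian with the same mean and entry covariance. Put $s^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $s_*^2=\sup_{\|v\|=\|v'\|=1}\mathbb E\langle v,(X-\mathbb EX)v'\rangle^2$. The expected Hausdorff distance between the spectra of $X$ and $X'$ is at most
$$C\big(s_*\log^{1/2}d+\zeta^{1/3}s^{2/3}\log^{2/3}d+\zeta\log d\big).$$

**Fact 2** ([12], Section 2.1 and Theorem 2.9). Let $\mathbf T$ be block diagonal with $(c_b+o(1))q$ copies of each of finitely many fixed symmetric matrices $T_b$, where $\lambda_1(T)>0$. Let $X$ have $q-O(1)$ rows and independent $N(0,1/q)$ entries. Put $F_0(g)=1/g+\tau(T(I-gT)^{-1})$, and let $g_e$ minimize it on $(0,1/\lambda_1(T))$. Then $\lambda_1(X\mathbf TX^\top)\to F_0(g_e)$, and the support of the limiting spectral law contains an interval ending there. For $0<g<g_e$,
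$$q^{-1}\operatorname{tr}\big(F_0(g)-X\mathbf TX^\top\big)^{-1}\to g .$$

### A.1 Reduction to an Eigenproblem

We work in the hyperplane $H$ orthogonal to $\sqrt p=(\sqrt{p_i})_i$. Let $V$ and $\hat V$ have rows $\sqrt{p_i}\theta_i^\top$ and $\sqrt{p_i}\hat\theta_i^\top$. Normalization says that their columns are orthonormal vectors in $H$. With $P=VV^\top$ and $\hat P=\hat V\hat V^\top$, the accuracy is $\operatorname{tr}(\hat PP)/r$.

If user $u$ has item $i$ at position $j$, put $y_{u,j}=q^{-1/2}(e_i/\sqrt{p_i}-\sqrt p)$. Given the interests, these vectors are independent and satisfy
$$y_{u,j}=\frac{Vz_u(t_j)}{\sqrt{qn}}+\xi_{u,j},\qquad \mathbb E\xi_{u,j}=0,\quad\|\xi_{u,j}\|\le2\log q,\quad\|q\,\mathbb E\xi_{u,j}\xi_{u,j}^\top-I\|=o(1),\tag{8}$$
uniformly in $u,j$. Indeed, $x_i=\langle\theta_i,z_u(t_j)\rangle/\sqrt n$ obeys $|x_i|\le\delta:=\log^3q/\sqrt n$, and $q\,\mathbb E\langle v,y_{u,j}\rangle^2=\sum_iv_i^2(1+x_i)$ for $v\in H$. Sections A.2–A.4 use only (8) and Assumption 1.

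For uniformly bounded numbers $d_{u,j}$, matrix Bernstein gives
$$\Big\|\frac1n\sum_{u,j}d_{u,j}y_{u,j}y_{u,j}^\top-\Big(\frac1{nq}\sum_{u,j}d_{u,j}\Big)I\Big\|\to0,\tag{9}$$
because both the summand norms and the matrix variance are $O(\log^2q/n)$. For symmetric arrays $T^{(n)}$, define
$$M(T^{(n)})=\frac1n\sum_u\sum_{j\ne k}T^{(n)}_{b(u)}(j,k)\,y_{u,j}y_{u,k}^\top .$$

Now expand (1), using $\hat\theta_{i_j^{(u)}}=\sqrt q\,\hat V^\top y_{u,j}$. An input contains positions $j<k$ exactly when it starts by $j$ and its target comes after $k$. So the relevant array is
$$T^{(n)}(j,k)=w^{(n)}(j,k)-\frac\eta n\sum_{l>k}w^{(n)}(j,l),$$
which is bounded and converges in $L^2$ to (2). The terms with $j=k$ are handled by (9). Uniformly in $\hat\theta$,
$$\mathcal L(\hat\theta)/q=-\operatorname{tr}\big(\hat V^\top M(T^{(n)})\hat V\big)+\text{constant}+o_P(1).\tag{10}$$

### A.2 Continuity in the Kernel

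**Lemma 6.** *If $\Delta^{(n)}$ is symmetric, uniformly bounded and has $L^2$ norm at most $\varepsilon$ in every group, then $\limsup\mathbb E\|M(\Delta^{(n)})\|\le C\varepsilon$. The constant does not depend on $\Delta^{(n)}$.*

*Proof.* Condition on the interests and index the pairs $(u,j)$ by $l$. For deterministic vectors $h_l$ of dimension $O(q^2)$, put $B=\sum_lh_lh_l^\top$. We claim that
$$\mathbb E\Big\|\sum_l\xi_lh_l^\top\Big\|\le C\Big(\|B\|^{1/2}+(\operatorname{tr}B/q)^{1/2}+\log^3q\,\max_l\|h_l\|\Big).\tag{11}$$
For Gaussian $\xi_l$, increase their covariances to $2I/q$, which cannot decrease the expectation, and apply Chevet's inequality. The general case follows from Fact 1 applied to the symmetric dilation. There $s^2\le2\max(\|B\|,\operatorname{tr}B/q)$, $s_*^2\le C\|B\|/q$ and $\zeta\le2\log q\max\|h_l\|$, and $\zeta^{1/3}s^{2/3}\log^{2/3}d\le s+\zeta\log^2d$.

Let $D$ be block diagonal with one block $\Delta^{(n)}_{b(u)}/n$ per user, with its diagonal set to zero. Then $\|D\|\le\varepsilon$, $\operatorname{tr}D^2\le C\varepsilon^2q$, and each column has norm $O(n^{-1/2})$. Let $\Xi$ have columns $\xi_l$, and let $Z$ have rows $z_u(t_j)^\top/\sqrt n$. Then
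$$M(\Delta^{(n)})=(\Xi+VZ^\top/\sqrt q)\,D\,(\Xi+VZ^\top/\sqrt q)^\top .$$

Decoupling gives $\mathbb E\|\Xi D\Xi^\top\|\le C\,\mathbb E\|\Xi(\Xi'D)^\top\|$ for an independent copy $\Xi'$. Apply (11) given $\Xi'$, with $h_l$ the columns of $\Xi'D$. Here $\operatorname{tr}B/q\le\|B\|=\|\Xi'D\|^2$. Hoeffding's inequality for vector sums and a union bound give $\mathbb E\max\|h_l\|=O(\log^{3/2}q/\sqrt n)$. A second use of (11), with the columns of $D$, gives $\mathbb E\|\Xi'D\|\le C\varepsilon+o(1)$. Hence $\mathbb E\|\Xi D\Xi^\top\|\le C\varepsilon+o(1)$.

For the other terms, $\mathbb E\|\Xi DZ\|_F^2\le2\varepsilon^2\|Z\|_F^2$ and $\|Z^\top DZ\|\le\varepsilon\|Z\|_F^2$. Averaging over the interests finishes the proof, since $\mathbb E\|Z\|_F^2\le Cq$. ∎

### A.3 The Top Eigenvalue

Put $F(g)=1/g+\tau(TU_g)$ and $S(g)=(1-\tau(RU_g))/g$. Differentiation gives
$$F'(g)=-\frac{1-\tau(U_g^2)}{g^2},\qquad S'(g)=-\frac{1+\tau(RU_g^2)}{g^2}<0 .$$
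The function $\tau(U_g^2)$ increases strictly from $0$ to $\infty$, so it equals one at a unique point $g_e$. For real $\epsilon$, define
$$g(\epsilon)=\max\{g\in(0,g_e]:S(g)\ge\epsilon\},\qquad\Lambda_T(\epsilon)=F(g(\epsilon)).$$
Then $g(0)$ is the point used in (4). Since $F'(g_e)=0$, the function $\Lambda_T$ is differentiable everywhere, and $\Lambda_T'(0)=a(T)$. Strict monotonicity also shows that $g_e$, $F(g_e)$, $\Lambda_T(\epsilon)$ and $a(T)$ are continuous in $T$ for the $L^2$ norm.

**Lemma 7.** *Let $T^{(n)}$ be uniformly bounded and converge in $L^2$ to $T$, with $\lambda_1(T)>0$. Put $M=M(T^{(n)})$. For every fixed symmetric $r\times r$ matrix $A$,*
$$\lambda_1(M+VAV^\top)\to\Lambda_T(\lambda_1(A)).$$
*Moreover, $\lambda_r(M)\ge F(g_e)-o_P(1)$.*

*Proof.* **Step 1: step kernels.** By Lemma 6, Weyl's inequality and continuity, we may assume that $T$ is constant on the cells of a grid of mesh $1/J$, and that $T^{(n)}(j,k)=T(t_j,t_k)$. Identify $T_b$ with its matrix in the basis of normalized interval indicators. After a further small perturbation, these matrices are invertible.

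Let $X$ have one column $\sqrt{J/n}\sum_jy_{u,j}$ for each user and interval, summed over the positions in that interval. Let $\mathbf T=\bigoplus_uT_{b(u)}$. By (9), $X\mathbf TX^\top=M+\tau(T)I+o_P(1)$. Since $F_0=F+\tau(T)$, it suffices to prove the claims for
$$N(X)=X\mathbf TX^\top+VAV^\top$$
with $F_0$ in place of $F$.

**Step 2: Gaussian noise.** Condition on the interests. Let $X^\circ$ be the mean of $X$ plus independent $N(0,1/q)$ entries, in an orthonormal basis of $H$. For fixed $\lambda$, consider
$$\mathcal H_\lambda(X)=\begin{pmatrix}VAV^\top-\lambda&X\\X^\top&-\mathbf T^{-1}\end{pmatrix}.$$
Fact 1 applies with $s=O(1)$, $s_*=O(q^{-1/2})$ and $\zeta=O(\log q/\sqrt n)$.

The Gaussian counterpart of $X$ has independent columns with covariances between $(1\pm\varepsilon_q)I/q$, where $\varepsilon_q\to0$. Its noise can be written as $\sqrt{1-\varepsilon_q}$ times that of $X^\circ$, plus an independent Gaussian matrix of expected norm $O(\sqrt{\varepsilon_q})$. Thus the smallest singular values of $\mathcal H_\lambda(X)$ and $\mathcal H_\lambda(X^\circ)$ differ by $o_P(1)$.

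We have the factorization
$$\mathcal H_\lambda(X)=\begin{pmatrix}I&-X\mathbf T\\0&I\end{pmatrix}\begin{pmatrix}N(X)-\lambda&0\\0&-\mathbf T^{-1}\end{pmatrix}\begin{pmatrix}I&0\\-\mathbf TX^\top&I\end{pmatrix}.$$
Also $\|X\|$ and $\|X^\circ\|$ are $O_P(1)$, by (11) and $\mathbb E\|Z\|_F^2\le Cq$. So the smallest singular value of $\mathcal H_\lambda$ is within an $O_P(1)$ factor of $\min\{1,\operatorname{dist}(\lambda,\operatorname{sp}N)\}$. Taking $\lambda$ in arbitrarily fine finite grids shows that the spectra of $N(X)$ and $N(X^\circ)$ are at Hausdorff distance $o_P(1)$.

**Step 3: the Gaussian matrix.** We may now ignore the truncation of the interests. Split $X^\circ$ into $X_1=V^\top X^\circ$ and its component $X_2$ orthogonal to $V$. These are independent, and Fact 2 applies to $N_2=X_2\mathbf TX_2^\top$.

Fix $g<g_e$ and $\lambda=F_0(g)$. With probability tending to one, $\lambda-N_2$ is positive definite with bounded inverse. By the Schur complement, $\lambda_1(N(X^\circ))<\lambda$ exactly when
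$$\lambda-A-X_1QX_1^\top\succ0,\qquad Q=\mathbf T+\mathbf TX_2^\top(\lambda-N_2)^{-1}X_2\mathbf T .$$

Let $X_{2,u}$ be the columns of user $u$, and let $N_2^{(u)}$ be $N_2$ without that user. Independence and Fact 2 give
$$\Gamma_u:=X_{2,u}^\top(\lambda-N_2^{(u)})^{-1}X_{2,u}\to gI .$$
By the Woodbury identity, the diagonal block of $Q$ for this user is
$$T_b+T_b(I-\Gamma_uT_b)^{-1}\Gamma_uT_b\to T_b(I-gT_b)^{-1}.$$
The blocks are bounded and exchangeable within a group, so their group averages have the same limits.

The user blocks of $\sqrt qX_1$ are independent and centered, with bounded fourth moments. Their $r$ rows are uncorrelated, each with covariance tending to $I$ plus the compression of $R_b$ to step functions. Given $Q$, the entries of $X_1QX_1^\top$ therefore have variance $O(\|Q\|_F^2/q^2)=O(1/q)$, and
$$\lambda-A-X_1QX_1^\top\to\Big(F_0(g)-\tau\big((I+R)T(I-gT)^{-1}\big)\Big)I-A=S(g)I-A .$$
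So $\lambda_1(N(X^\circ))$ is eventually below $F_0(g)$ if $S(g)>\lambda_1(A)$, and at least $F_0(g)$ if $S(g)<\lambda_1(A)$. Together with $\lambda_1(N(X^\circ))\ge\lambda_1(N_2)\to F_0(g_e)$, this proves the first claim.

By interlacing, $N(X^\circ)$ and $N_2$ have the same limiting spectral law. Choose $r$ distinct points of its support arbitrarily near $F_0(g_e)$. By Step 2, $N(X)$ has an eigenvalue near each. This proves the second claim. ∎

### A.4 Eigenvectors and Prediction

Write $a=a(T)$. Call a random unit vector $x$ *near-optimal* if $x^\top Mx\ge\lambda_1(M)-o_P(1)$. We always have
$$\lambda_1(M+\epsilon P)\ge x^\top Mx+\epsilon\|V^\top x\|^2 .$$
Applying Lemma 7 for both signs of $\epsilon$ and letting $\epsilon\to0$ gives
$$\|V^\top x\|^2\to a\quad\text{for every near-optimal }x.\tag{12}$$

Next we show that $\lambda_r(M)\to\Lambda_T(0)$. If $a=0$, then $g(0)=g_e$ and this is part of Lemma 7. Suppose $a>0$. For each column $v_l$ of $V$, let $x_l$ be a top eigenvector of $M+\epsilon v_lv_l^\top$, with $\epsilon>0$. Then
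$$x_l^\top Mx_l\ge\lambda_1(M)-\epsilon,\qquad\epsilon\langle x_l,v_l\rangle^2\ge\lambda_1(M+\epsilon v_lv_l^\top)-\lambda_1(M).$$
Let $\epsilon\to0$ sufficiently slowly. Each $x_l$ is near-optimal with $\langle x_l,v_l\rangle^2\ge a-o_P(1)$, so (12) gives $V^\top x_l=\pm\sqrt a\,e_l+o_P(1)$.

The $x_l$ thus span an $r$-dimensional space whose unit vectors have bounded coefficients in this basis. The seminorm $\|(\lambda_1(M)-M)^{1/2}x\|$ is $o_P(1)$ uniformly over these unit vectors. The Courant–Fischer theorem gives the claim.

It now follows from (10) that every unit vector in the range of $\hat V$ is near-optimal. By (12),
$$\hat V^\top P\hat V\to aI_r,\tag{13}$$
which proves the statement on accuracy.

For a prediction $f$, put $\hat x=(\sqrt{np_i}f_i)_i$, and let $z$ be the new user's interest. Then
$$r\cdot\operatorname{gain}=\mathbb E\big[2\langle\hat x,Vz(L_b)\rangle-\|\hat x\|^2\big].\tag{14}$$
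For the predictor (5), we have $\hat x=\hat P\big(Vn^{-1}\sum_j\pi(t_j)z(t_j)+\xi\big)$. The noise $\xi$ is conditionally centered with covariance $(\|\pi\|^2+o(1))I$. Since the new user is independent of $\hat P$, the gain tends to
$$2a\langle\pi,\varrho_b\rangle-\langle\pi,(I+aR_b)\pi\rangle=G_b(a).\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 The Best Kernel

Suppose $a=a(T)>0$, and write $U=U_{g(0)}$. Then $\tau(RU)=1$, and (4) reads $\tau(U(I+aR)U)=1-a$. Cauchy–Schwarz for $(I+aR)^{-1/2}R$ and $(I+aR)^{1/2}U$ gives
$$1=\tau(RU)^2\le(1-a)\,\tau\big(R^2(I+aR)^{-1}\big).$$
The right side decreases strictly in $a$, so $a\le a^\star$. Equality forces
$$U=(1-a^\star)R(I+a^\star R)^{-1},\tag{15}$$
and then $gT=U(I+U)^{-1}=(1-a^\star)K$.

Conversely, if $a^\star>0$, take $T=K$ and $g=1-a^\star$. This gives (15), so $\tau(RU)=1$ and $\tau(U(I+a^\star R)U)=1-a^\star$. In particular $\tau(U^2)<1$, so $g=g(0)$ and $a(K)=a^\star$. Rescaling $T$ does not change $a(T)$. This proves (a).

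### B.2 Items Are Less Informative than Gaussian Observations

**Lemma 8.** *Let $W$ be any random element and $f(W)$ a square-integrable vector. Let $x_l=x_l(W)\in\mathbb R^q$ be finitely many vectors with $\sum_ip_ix_{l,i}=0$ and $|x_{l,i}|\le\delta\le1/2$. Given $W$, draw independently:*

- *items $i_l$ with probabilities $p_i(1+x_{l,i})$;*
- *Gaussian vectors $o_l\in H$ with mean $\tilde x_l=(\sqrt{p_i}x_{l,i})_i$ and covariance $\nu I$, where $\nu=1-\delta-\delta^2$.*

*Then $\mathbb E\|\mathbb E[f\mid(i_l)]\|^2\le\mathbb E\|\mathbb E[f\mid(o_l)]\|^2$.*

*Proof.* First take one observation and a centered scalar $f$. Put $v=\mathbb E[f\tilde x]$. Then
$$\mathbb E\big(\mathbb E[f\mid i]\big)^2=\sum_i\frac{p_iv_i^2}{\Pr(i)}\le\frac{\|v\|^2}{1-\delta}.$$
The statistic $\langle v,o\rangle$ has covariance $\|v\|^2$ with $f$. Its variance is at most $(\delta^2+\nu)\|v\|^2=(1-\delta)\|v\|^2$. Linear prediction from this statistic therefore explains at least $\|v\|^2/(1-\delta)$ of the variance of $f$.

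This holds for every law of $W$. For several observations, replace the items by Gaussian vectors one at a time, applying the one-observation case conditionally on all the others. Finally, sum over the coordinates of $f$. ∎

Apply the lemma with $W$ consisting of $V$ and all interests. When bounding the gain, include the test user's history as one more member of group $b$.

A Haar-distributed frame $V$ in $H$ violates $\max\|\theta_i\|\le\log^2q$ with probability $q^{-\omega(1)}$. Truncation of an interest is equally unlikely. We use the lemma only for $f=P$ and $f=Vz(L_b)$, which in the truncated model are bounded by $\sqrt r$ and $\log q$, as are their conditional means. Evaluating these conditional means as estimators in the untruncated model changes their risk by $o(1)$. So on the Gaussian side we may take $V$ exactly Haar and the interests exactly Gaussian.

### B.3 The Gaussian Posterior

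Put $y_{u,j}=o_{u,j}/\sqrt q$, and let $Y_u$ have these columns. Condition each noise vector on having norm at most $2$, and truncate the interests. This gives an array satisfying (8) that can be coupled to agree with $y$ with probability $1-o(1)$. So Appendix A applies to $y$.

Let $R_b^{(n)}=[\rho_b(t_j,t_k)/n]$ and $K_b^{(n)}=R_b^{(n)}(\nu+R_b^{(n)})^{-1}$. Given $V$, the rows of $\sqrt qV^\top Y_u$ have covariance $\nu+R_b^{(n)}$, and the orthogonal rows have covariance $\nu I$. The posterior of $V$ thus has Haar density proportional to
$$\exp\Big(\frac q{2\nu}\operatorname{tr}(M^\star P)\Big),\qquad M^\star=\sum_uY_uK^{(n)}_{b(u)}Y_u^\top .$$
The entries of $nK^{(n)}$ are bounded because $0\preceq K^{(n)}\preceq R^{(n)}/\nu$. They converge to $K$ in $L^2$ by the resolvent identity. By (9), $M^\star$ equals $M=M(nK^{(n)})$ up to a multiple of $I$ and an error $o_P(1)$.

Let $\hat v_k$ be eigenvectors of $M^\star$ with decreasing eigenvalues $\lambda_k$. Let $\hat V$ consist of the first $r$, and put $\bar P=\mathbb E[P\mid o]$. We claim that
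$$\mathbb E\|\bar P-a^\star\hat P\|_F^2\to0.\tag{16}$$

The posterior is invariant under reflection in each $\hat v_k$. Hence $\bar P$ is diagonal in this basis, with entries $d_k\ge0$ summing to $r$. Write $P_{kl}=\hat v_k^\top P\hat v_l$. Under a rotation in the $(k,l)$ plane, $P_{kl}$ has derivative $P_{kk}-P_{ll}$, and $\operatorname{tr}(M^\star P)$ has derivative $-2(\lambda_k-\lambda_l)P_{kl}$. Haar invariance gives
$$d_k-d_l=\frac q\nu(\lambda_k-\lambda_l)\,\mathbb E[P_{kl}^2\mid o].\tag{17}$$
In particular the $d_k$ are nonincreasing. By (13), $d_k\to a^\star$ for $k\le r$. Since $\sum_{k>r}d_k^2\le rd_{r+1}$, it remains to show that $d_{r+1}\to0$. This is immediate if $a^\star=0$.

If $a^\star>0$, then
$$\lambda_{r+1}(M)\le\lambda_1(M-P)\to\Lambda_K(-1)<\Lambda_K(0).$$
The gap $\lambda_r-\lambda_{r+1}$ therefore stays bounded away from zero, and (17) gives $\sum_{k\le r}P_{k,r+1}^2\to0$. By (13), this sum satisfies
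$$\sum_{k\le r}P_{k,r+1}^2=\|\hat V^\top V\,V^\top\hat v_{r+1}\|^2\ge(a^\star-o_P(1))P_{r+1,r+1}.$$
So $P_{r+1,r+1}\to0$, and boundedness gives $d_{r+1}\to0$. This proves (16).

### B.4 The Two Bounds

**Accuracy.** Let $P'$ be the rank-$r$ projection produced by any algorithm. By Cauchy–Schwarz, Lemma 8 and (16),
$$\mathbb E\operatorname{tr}(P'P)\le\sqrt r\,\big(\mathbb E\|\mathbb E[P\mid\text{items}]\|_F^2\big)^{1/2}\le ra^\star+o(1).$$

**Gain.** Let user $0$ be the test user. By (14) and Lemma 8, $r$ times the gain is at most $\mathbb E\|\mathbb E[Vz_0(L_b)\mid o]\|^2+o(1)$. Put
$$\chi_n=(\nu+R_b^{(n)})^{-1}\big(\rho_b(t_j,L_b)/\sqrt n\big)_j .$$
Gaussian regression gives $\mathbb E[z_0(L_b)\mid V,o]=\sqrt qV^\top Y_0\chi_n$. Therefore $\mathbb E[Vz_0(L_b)\mid o]=\sqrt q\bar PY_0\chi_n$. The users of group $b$ are exchangeable, so
$$\mathbb E\|\sqrt q\bar PY_0\chi_n\|^2=\frac q{m_b+1}\mathbb E\operatorname{tr}(\bar P^2N),\qquad N=\sum_{u\in b}Y_u\chi_n\chi_n^\top Y_u^\top .$$
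Given $V$, the vectors $Y_u\chi_n$ are independent centered Gaussians with covariance at most $CI/q$. Hence $\mathbb E\|N\|^2=O(1)$. By (16), the last display equals
$$\frac{(a^\star)^2}{c_b}\,\mathbb E\operatorname{tr}(\hat PN)+o(1).\tag{18}$$
This settles the case $a^\star=0$, so assume $a^\star>0$.

The entries of $\sqrt n\chi_n$ are bounded, as its defining linear equation shows. They converge in $L^2$ to $\chi=(I+R_b)^{-1}\varrho_b$. Let $\Delta$ equal $\chi\otimes\chi$ in group $b$ and zero elsewhere. By (9) and Lemma 7, for small fixed $\epsilon$,
$$\lambda_1(M+\epsilon N)\to\Lambda_{K+\epsilon\Delta}(0)+\epsilon\tau(\Delta).$$

We differentiate this limit at $\epsilon=0$. The point $g(0)<g_e$ solves $S=0$, so the implicit function theorem applies. The derivative of $\Lambda$ is $\partial_\epsilon F-(F'/S')\partial_\epsilon S$, where $F'/S'=a^\star$. Also, $T(I-gT)^{-1}$ has derivative $(I+U)\Delta(I+U)$. The derivative of the whole limit is thus
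$$\tau\big((I+a^\star R)(I+U)\Delta(I+U)\big)=c_b\langle\varrho_b,(I+a^\star R_b)^{-1}\varrho_b\rangle,$$
because (15) gives $I+U=(I+R)(I+a^\star R)^{-1}$.

The argument for (12) now shows that $x^\top Nx$ converges to this value for every near-optimal $x$. By uniform integrability, (18) converges to $rG_b(a^\star)$. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 3.** We omit the group index. The identity
$$K(s,t)=\rho(s,t)-\langle\rho(s,\cdot),(I+R)^{-1}\rho(\cdot,t)\rangle$$
shows that $K$ is continuous.

(a) For fixed $s$, put $E(t)=\int_t^Lw(s,x)\,dx$. By (2), the equation $T=K$ reads $-E'-\eta E=K(s,\cdot)$ with $E(L)=0$. Its unique solution gives $w=w^\star$. Theorems 1 and 2(a) now imply the first assertion.

Pair weights are cumulative sums of nonnegative numbers, so they are nonnegative and nondecreasing in their first argument. These properties pass to a continuous $L^2$ limit, which proves necessity. Conversely, under the stated condition, set
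$$\omega(1,k)=w^\star(t_1,t_k),\qquad\omega(j,k)=w^\star(t_j,t_k)-w^\star(t_{j-1},t_k)\quad(1<j<k).$$
These are the weights of Wiener-Crop. They are nonnegative and define a regular strategy with kernel $K$.

(b) Put $D(s,x)=\varphi(s)\psi(x)-\varphi(x)\psi(s)$ and $\Psi(t)=\psi(t)-\int_0^L\psi(x)K(x,t)\,dx$. For $s\le t$, the identity $K=R-RK$ becomes
$$K(s,t)=\varphi(s)\Psi(t)+\int_0^sD(s,x)K(x,t)\,dx .$$
Volterra equations have unique solutions, so $K(s,t)=\Phi(s)\Psi(t)$, where
$$\Phi(s)=\varphi(s)+\int_0^sD(s,x)\Phi(x)\,dx.\tag{19}$$
For $x\le s$, the function $D(s,x)$ is nonnegative and nondecreasing in $s$. The Neumann series for (19) therefore shows that $\Phi$ is nonnegative and nondecreasing.

Since $K$ is positive semidefinite and continuous, $\Phi(t)\Psi(t)\ge0$. Thus either $\Psi(t)\ge0$ or $\Phi$ vanishes on $[0,t]$. In both cases $K(\cdot,t)$ is nonnegative and nondecreasing on $[0,t]$. Formula (7) preserves these properties and the factor $\Phi(s)$. ∎

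**The examples.** For static interests, $R$ has rank one and $K=\sigma^2/(1+\sigma^2L)$. For Brownian interests, $K=R+O(\sigma^4)$. For stationary drift, take $\varphi=e^{\mu s}$ and $\psi=\sigma^2e^{-\mu t}$, so that $D=2\sigma^2\sinh\mu(s-x)$. Differentiating (19) twice gives $\Phi''=(\mu^2+2\mu\sigma^2)\Phi$, with $\Phi(0)=1$ and $\Phi'(0)=\mu$.

**Proof of Corollary 4.** The Schur test gives $\|R\|\le2/\mu$, and
$$\operatorname{tr}R^2=\frac1\mu-\frac{1-e^{-2\mu}}{2\mu^2}\ge\frac1{2\mu}.$$
The definition of $a^\star$ then gives $1-a^\star\le(1+\|R\|)/(c\operatorname{tr}R^2)\le6\mu/c$.

Now consider (3), extended symmetrically. The term subtracted in (2) is a limit of Gram kernels, so $T\preceq w$. If $2\kappa\ge\beta$, then
$$w=(st)^{\beta-\kappa}\min(s,t)^{2\kappa-\beta}$$
is a covariance kernel of trace at most one. If $2\kappa<\beta$, then
$$w=(st)^\kappa-(st)^\kappa\min\big(1-s^{\beta-2\kappa},\,1-t^{\beta-2\kappa}\big)\preceq(st)^\kappa .$$
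In both cases the positive part $T_+$ has trace at most one.

Suppose $a(T)>0$. Then $c\operatorname{tr}U^2<1=c\operatorname{tr}(RU)$, so $\lambda_1(U)<c^{-1/2}$. Each positive eigenvalue $x$ of $T$ corresponds to the eigenvalue $gx/(1-gx)\le x\lambda_1(U)/\lambda_1(T)$ of $U$. Hence
$$1\le c\|R\|\operatorname{tr}U_+<\frac{2\sqrt c}{\mu\lambda_1(T)} .$$
The claim follows with $\epsilon_0=\lambda_1(T)^2/4$. ∎

**Proof of Proposition 5.** Condition on the candidates. By (8), given a held-out user's interest, the vectors $\hat\theta_{i_j}$ are independent. They have means $\hat V^\top Vz(t_j)/\sqrt n$ and covariances at most $2I_r$. Uniformly over candidates, one user's statistic therefore has mean
$$r\operatorname{acc}(\hat\theta)\iint\min(s,t)\rho_b(s,t)\,ds\,dt+o(1).$$
The integral is positive, because $\min(s,t)$ is strictly positive definite and $R_b\neq0$.

The statistic has no terms with $j=k$. Splitting each vector into mean and noise thus bounds its second moment by a constant, using only the noise covariances and the fourth moments of $z$. The average over held-out users has variance $O(q^{-1/2})$. Chebyshev's inequality and a union bound over $\log q$ candidates finish the proof. ∎

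## Ethical Considerations

This work uses no user data. Our accuracy measure weights items by popularity, so its optimality does not guarantee accurate embeddings or fair exposure for any particular rare item.
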